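# The Price of Local Sensing for Spatiotemporal Tubes among Overlapping Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-time spatiotemporal tube (STT) is a moving ball whose center reacts only to obstacles within sensing range. We bound the cost of this restriction when the obstacles are balls in $\mathbb R^n$, the start and target are clear, and at most $k\le n-1$ obstacles can be sensed from any point. Among static obstacles, if the distance $D$ to the target is large enough, every deterministic local planner either fails or travels $e^{\Omega(k)}D$ in some environment. We construct one that always succeeds with length at most $(25k)^{5k}D$, for any number and sizes of obstacles. A single random waypoint lowers the expected length to $3.2\sqrt{n/(n-k)}\,D$ in every fixed static environment. For obstacles with speed at most $v_o$, inflated radius at most $R$ and sensing margin $\delta$, the optimal deterministic tube speed has order $v_o\sqrt{R/\delta}$ for fixed $k\ge2$, large $R\le D$ and deadlines of at least $D/v_o$.

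## 1 Introduction

A robot that must reach a target by a deadline, among obstacles that it discovers only at short range, pays for the missing information in distance and speed. Both are limited on a real platform. It therefore matters whether this cost belongs to a particular algorithm or to every algorithm with the same sensor.

Feedback methods with convergence proofs, such as navigation functions [2] and reactive laws [3, 4], assume that the obstacles remain separated after inflation by a safety margin. Overlapping obstacles are commonly merged into star-shaped proxies [5], which can close passages. Online navigation gives length bounds in the plane. These include the Bug algorithms [6], a constant detour factor among disjoint squares [7], and polynomial factors among rectangles [8], where randomization gives a polynomial improvement [9]. For general obstacles in higher dimensions, no competitive bound exists without a clearance parameter [10]. Short paths among disjoint balls are known when a map is available [11].

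Das, Upadhyay and Jagtap [1] steer a spherical tube among time-varying balls. Its center is drawn to the target, and each obstacle contributes an avoidance term that switches on within a distance $\rho_{\max}$. They note that the method is not complete, attribute its longer paths to local information, and leave global planning and input constraints to future work.

We ask how far any redesign with this sensor can go. The answer depends on the *overlap* $k$, the number of avoidance terms that can be active at one point. For $k=n$ the task can be infeasible. For $k\le n-1$ and clear endpoints, our contributions are the following.

- **An exponential lower bound.** If $D\ge10^{6k}\rho_{\max}$, every deterministic local planner fails or has a detour factor exponential in $k$ in some static environment, whatever its memory or computing power (Theorem 3.2).
- **A scale-free upper bound.** Among static obstacles, a deterministic local planner has detour factor at most $(25k)^{5k}$, independently of the number of obstacles, their radii and the sensing margin (Theorem 4.3).
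- **An exponential gain from randomization.** In each fixed static environment, one random waypoint gives expected detour factor at most $3.2\sqrt{n/(n-k)}$ (Theorem 5.2).
- **The optimal speed among moving obstacles.** For $k\ge2$, large $R\le D$ and a deadline of at least $D/v_o$, the optimal deterministic speed is $v_o\sqrt{R/\delta}$ times a factor between $e^{\Omega(k)}$ and $e^{O(k\log k)}$ (Theorem 6.1).

Several tools are borrowed. That a curve which bends at every scale must be long is an idea of Bishop and Jones [12]; see also [13]. Our deterministic planner applies the Bug2 idea [6] recursively, and its analysis uses Bang's choice of signs [14]. The paraboloid lifting is standard for power diagrams [15], and exactness of such relaxations under a dimension condition is familiar from trust-region problems [16]. We prove the versions that we need.

## 2 Preliminaries and Problem Formulation

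### 2.1 Notation

We write $\mathcal B(c,r)$ for a closed Euclidean ball and $[a;b]$ for an integer interval. The *speed* of a path is its Lipschitz constant. Throughout,
$$\lambda=1+10^{-5},\qquad \Lambda_k=(25k)^{5k}.$$

### 2.2 Environment Definition

Fix $n\ge2$, a start $s$, a target $\eta$ with $D=\|\eta-s\|>0$, and a deadline $t_c$. Fix also $0<\rho_{\min}<\rho_{\max}$, and put $\delta=\rho_{\max}-\rho_{\min}$.

An *environment* is a finite family of obstacles $\mathcal B(o_j(t),r_j(t))$ with $r_j\ge0$. The clearance from obstacle $j$ is
$$d_j(x,t)=\|x-o_j(t)\|-r_j(t),$$
and its *sensing ball* is the open ball $\{x:d_j(x,t)<\rho_{\max}\}$. All environments satisfy the first two assumptions below. The third is used only for moving obstacles.

**Assumption 1.** $d_j(s,0)\ge\rho_{\max}$ and $d_j(\eta,t_c)\ge\rho_{\max}$ for all $j$.

**Assumption 2 (overlap at most $k$).** At each time, no point lies in more than $k$ sensing balls.

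**Assumption 3.** For given $R\ge\rho_{\max}$ and $v_o>0$, we have $r_j(t)+\rho_{\max}\le R$ and
$$\|o_j(t)-o_j(t')\|+|r_j(t)-r_j(t')|\le v_o|t-t'|.$$

### 2.3 Problem Formulation

**Definition 2.1.** The *reading* at $(x,t)$ is the set of triples $(j,o_j(t),r_j(t))$ with $d_j(x,t)<\rho_{\max}$. A *deterministic local planner* assigns to each environment a continuous path $\sigma:[0,t_c]\to\mathbb R^n$ with $\sigma(0)=s$, subject to one rule. If a second environment gives the same readings along $\sigma$ on $[0,t]$, then its path equals $\sigma$ on $[0,t]$. A *randomized* local planner may also use a random seed independent of the environment.

The planner *succeeds* if $\sigma(t_c)=\eta$ and $d_j(\sigma(t),t)\ge\rho_{\min}$ for all $j,t$.

**Problem 2.2.** Determine the path length and speed that a local planner needs in order to succeed in every environment of overlap at most $k$.

**Remark 2.3.** The center dynamics of [1], with any gains and any deterministic local choice of the tangential vectors, form a local planner whenever they are well posed. Conversely, suppose as in [1] that the initial and target sets contain $\mathcal B(s,\rho_{\max})$ and $\mathcal B(\eta,\rho_{\max})$. A successful path then gives the STT $\mathcal B(\sigma(t),\rho_{\min}/2)$. If $\sigma$ has a known speed bound, averaging it over a short past window makes its derivative continuous, as the controller of [1] requires.

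## 3 Designing the Unsafe Set

Fix a deterministic local planner, an integer $l\in[0;k]$, and a length $L$ with $10^{6l}\rho_{\max}\le L\le D$. Start from a *base environment* of overlap at most $k-l$, which may be empty or moving. We add static obstacles at the scales
$$b_i=10^{6i}\rho_{\max}/52 .$$

For the current environment, let $\sigma$ be the planner's path. Let $T$ be the first time with $\|\sigma(T)-s\|=L$, or $t_c$ if there is none. A *trap of level $i\in[1;l]$ at time $t\le T$* is an open ball with radius $b_i$ and center $\sigma(t)+b_iu$, where $\|u\|=1$, such that:

- **(T1)** it lies in $\mathcal B(s,L)$ and misses both $\sigma([0,t])$ and all level-$i$ balls already placed;
- **(T2)** the point $\sigma(t)-b_iu$ is within $b_i/4$ of $\sigma([0,t])$.

Thus a trap is an unexplored ball directly ahead of the planner. As long as a trap exists, we take one with the earliest time and add the static obstacle that has it as its sensing ball.

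The conditions are closed in $(t,u)$, so an earliest time exists. By (T1), the addition leaves the path on $[0,t]$ unchanged. Hence the placement times never decrease, and (T2) stays true for each placed ball. Balls of one level are disjoint and lie in $\mathcal B(s,L)$. The process therefore stops, and Assumptions 1 and 2 hold at every stage.

From now on, $\sigma$ and $T$ refer to the final environment, in which no trap exists. Put $E=\sigma([0,T])$. The next lemma says that $E$ has no isolated straight piece at any of the $l$ scales.

**Lemma 3.1.** *Suppose the planner succeeds. Fix $i\in[1;l]$ and use $b_i$ as the unit of length. For a point $p$ and a unit vector $e$, let $h(y)=\langle y-p,e\rangle$ be the height of $y$, and let $\omega(y)$ be its distance from the line $p+\mathbb Re$. Suppose that*
$$Z=\{1\le h\le11,\ \omega\le4\}\subset\mathcal B(s,L)\setminus\{s\},$$
*and that $E\cap Z$ has a point at every height in $[1,11]$. Then $E\cap Z$ has a point with $\omega\ge1/8$.*

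**Proof.** Suppose that $\omega<1/8$ on $E\cap Z$. Let $t$ be the first time at which $\sigma$ lies in $Z'=Z\cap\{5\le h\le7\}$. The path starts outside $Z$ and can enter only through its two ends. By symmetry, assume that its last entry before $t$ is at height $1$.

Then $h(\sigma(t))=5$, and the path has already passed height $4$ inside $Z$. So (T2) holds with $u=e$. The open unit ball centered at $\sigma(t)+e$ lies in $Z'$ and misses $\sigma([0,t])$. Since it is not a trap, it meets a placed ball of level $i$.

Write the center of that placed ball as $z+u$, where $z\in E$, $\|u\|=1$, and some $z'\in E$ is within $1/4$ of $z-u$. The point $z$ is within $3$ of $\sigma(t)+e$. Hence $3\le h(z)\le9$ and $z\in Z$, so $\omega(z)<1/8$. It follows that $z'\in Z$, so $\omega(z-u)<3/8$. Therefore
$$\omega(z+u)\le2\omega(z)+\omega(z-u)<5/8 .$$
A point of $E\cap Z$ at the height of $z+u$ is then within $3/4$ of this center. Success requires a distance of at least $1-\delta/b_i>3/4$, a contradiction. ∎

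**Theorem 3.2.** *Consider any deterministic local planner.*

1. *If it succeeds in the environment above, then $\sigma|_{[0,T]}$ has length at least $\lambda^lL/4$.*
2. *If $D\ge10^{6k}\rho_{\max}$, there is a static environment of overlap at most $k$ in which it fails or travels at least $\lambda^kD/4$.*

**Proof.** Part 2 is Part 1 with an empty base, $l=k$ and $L=D$.

For Part 1, we may assume that the length is finite. Let $\mu(X)$ be the length that $\sigma|_{[0,T]}$ spends in $X$. An *arc* is a restriction of this path to an interval, traversed in either direction. Its *span* is the distance between its endpoints. Let $N_i(\alpha)$ be the open $13b_i$-neighborhood of an arc $\alpha$. We prove by induction on $i\in[0;l]$ that
$$N_i(\alpha)\subset\mathcal B(s,L)\setminus\{s\}\quad\Longrightarrow\quad\mu(N_i(\alpha))\ge\lambda^i(\operatorname{span}\alpha-13b_i).\tag{1}$$
This is immediate for $i=0$. For $i\ge1$, use the unit $b_i$, and put $\epsilon=13\cdot10^{-6}$ and $\chi=1/3000$. In this unit, $N_{i-1}$ is the $\epsilon$-neighborhood.

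*Step (i): slabs.* Let $w$ be the span of $\alpha$, and let $P=12+2\epsilon$. We may assume $w>13$. Let $e$ be the direction of the chord of $\alpha$. The arc crosses $\lfloor w/P\rfloor$ slabs perpendicular to $e$, of width $12$ and separated by gaps $2\epsilon$.

In one slab, take a subarc $\alpha'$ that stays in the slab and runs from a point $p$ on the bottom to the top. Define $h,\omega,Z$ as in Lemma 3.1, so that $Z\subset\mathcal B(p,12)\subset N_i(\alpha)$. There is a point $y\in\alpha'\cup(E\cap Z)$ with
$$H:=h(y)\in[1,11],\qquad\omega(y)\ge1/8 .$$
Indeed, if $\alpha'$ has no such point, then the lemma applies. Consequently
$$\|y-p\|\ge\sqrt{H^2+1/64}>H+2\chi .$$

*Step (ii): three arcs per slab.* Take the following arcs:

- the initial part of $\alpha'$, until its distance from $p$ first equals $H+\chi-2\epsilon$;
- an arc starting at $y$, until its distance from $y$ first equals $\chi-2\epsilon$;
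- the final part of $\alpha'$, after its last visit to height $H+\chi$.

They lie in the slab and are pairwise at least $2\epsilon$ apart. Their spans sum to at least $12+\chi-4\epsilon$. Over all slabs, their open $\epsilon$-neighborhoods are disjoint subsets of $N_i(\alpha)$. By induction, each slab contributes at least
$$\lambda^{i-1}(12+\chi-7\epsilon)\ge\lambda^iP .$$
Since $P\lfloor w/P\rfloor\ge w-13$, this proves (1).

*Step (iii): conclusion.* Apply (1) with $i=l$ to an arc that stays in the shell $L/4\le\|y-s\|\le3L/4$ and joins its two boundary spheres. Its span is at least $L/2$, and $13b_l\le L/4$. ∎

## 4 Deterministic Tube Design

### 4.1 Spheres and Their Lifts

Let $W_j=\{\pi_j<0\}$ be finitely many open balls, where $\pi_j(u)=\|u-c_j\|^2-a_j^2$. Let $F$ be the complement of their union. Put $S_A=\bigcap_{j\in A}\partial W_j$ and $S_\emptyset=\mathbb R^n$.

Suppose $1\le|A|\le k\le n-1$ and $S_A\ne\emptyset$. Let $L_A$ be the affine hull of the centers indexed by $A$, and let $Q_A$ be the orthogonal projection onto the directions perpendicular to $L_A$. For some $c_A\in L_A$ and $a_A\ge0$,
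$$S_A=\{c_A+v:\ Q_Av=v,\ \|v\|=a_A\},\qquad\operatorname{rank}Q_A\ge n-k+1\ge2.\tag{2}$$
So $S_A$ is a point or a connected sphere. Its geodesic distance $d_A(u,v)$ is an increasing function of $\|u-v\|$ and lies between $\|u-v\|$ and $\frac\pi2\|u-v\|$. For $A=\emptyset$, $d_A$ is the Euclidean distance.

Lift a point $u$ to $\hat u=(u,\|u\|^2)$. Lift a function $f(u)=\|u-c\|^2-b$ to the affine function $\hat f(u,\zeta)=f(u)+\zeta-\|u\|^2$. Write $f_y(u)=\|u-y\|^2$, and define the convex set
$$C_A=\{(u,\zeta):\ \zeta\ge\|u\|^2,\ \ \hat\pi_j\ge0\text{ for all }j,\ \ \hat\pi_j=0\text{ for }j\in A\}.$$
In the situation of (2), these conditions put $u$ in the convex hull of $S_A$ and make $\zeta$ affine in $u$. Hence
$$C_A\subset\operatorname{conv}\{\hat u:u\in S_A\}.\tag{3}$$

### 4.2 The Recursive Walk

The procedure $\mathrm{Walk}(A,y)$ starts at a point $x\in F\cap S_A$. We denote the current position by $z$. Ties are broken by a fixed rule.

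**Stage 0.** If $f_y$ is constant on $S_A$, return. Otherwise replace $y$ by its nearest point on $S_A$. Let $q:[0,\ell]\to S_A$ be a shortest unit-speed arc from $x$ to $y$, and set a marker $m=0$.

**Stage 1.** If $z=q(m)$, follow $q$ as long as it stays in $F$, advancing the marker. Return if $y$ is reached, and otherwise let $W_j$ be a ball that $q$ is about to enter. If instead $z\ne q(m)$, choose $W_j$ with $q(m)\in W_j$ and $z\in\partial W_j$.

**Stage 2.** If $y\notin W_j$, advance the marker to $m=\sup\{t:q(t)\in W_j\}$, call $\mathrm{Walk}(A\cup\{j\},q(m))$, and go to Stage 1.

**Stage 3.** Otherwise, while $z\in\partial W_i$ for some $W_i\ni y$ not yet used in this stage, call $\mathrm{Walk}(A\cup\{i\},y)$. Then return.

The walk passes a ball by solving the same problem on its boundary. It uses only balls that it has touched. To bound its length, we must limit how often it changes from one boundary to another.

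**Lemma 4.1.** *Suppose no point lies in more than $2k$ of the closed balls $\overline W_j$, and put $M=50k^2$. For any $\mathcal B(c,\xi)$ with $\xi>0$, at most $4k$ balls of radius at least $M\xi$ have a boundary point in $\mathcal B(c,\xi)$.*

**Proof.** Suppose there are $N=4k+1$ such balls, with boundary points $p_i\in\mathcal B(c,\xi)$. Put $a=M\xi\ge2N^2\xi$. The $i$th closed ball contains $\mathcal B(p_i+au_i,a)$ for a unit vector $u_i$.

Choose signs $\epsilon_i$ that maximize the norm of $w=\sum\epsilon_iu_i$. Flipping one sign shows that $\epsilon_i\langle w,u_i\rangle\ge1$. After replacing $w$ by $-w$ if necessary, at least $2k+1$ indices satisfy $\langle w,u_i\rangle\ge1$. For these indices, $\|w\|\le N$ gives
$$\|aw/N^2-au_i\|\le a\sqrt{1-N^{-2}}\le a-\xi .$$
So $c+aw/N^2$ lies in $2k+1$ closed balls, a contradiction. ∎

**Lemma 4.2.** *Let $1\le k\le n-1$. Let $\Omega$ be $\mathbb R^n$ or a closed ball centered at the initial point, and abort the walk if it reaches $\partial\Omega$. Suppose every point lies in at most $2k$ of the closed balls, and every point of $\Omega$ in at most $k$. Then each call $\mathrm{Walk}(A,y)$, started at $x$, traces finitely many circular arcs and segments, and:*

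- *(a) it stays in $F\cap S_A\cap\mathcal B(y,\|x-y\|)$;*
- *(b) if $y\in S_A$ and the call returns, it ends at $y$ or on the boundary of a ball containing $y$;*
- *(c) if it returns at $z$, then $\hat f_y\ge f_y(z)$ on $C_A$;*
- *(d) its length inside any ball of radius $\xi$ is at most $\Lambda_k\xi$.*

**Proof.** Each call starts in $\Omega\cap S_A$, so $|A|\le k$. A ball used in a subcall contains a point of $S_A$, so its index is not in $A$. We may therefore use downward induction on $|A|$.

The ball required in Stage 1 exists by (b) for the preceding subcall. Each ball is used at most once in Stages 2 and 3, so the call is finite. Property (b) follows from the return rules and from (a) for the last subcall.

The replacement in Stage 0 changes $f_y|_{S_A}$ by an increasing affine transformation. By (3), it changes $\hat f_y|_{C_A}$ in the same way. Also by (3), a return in Stage 0 satisfies (c). We may thus assume $y\in S_A$.

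*Proof of (a).* Call $d_A(z,q(m))$ the *lag*. During a Stage 2 subcall, the lag never exceeds its value at the start of that subcall. Advancing the marker increases the lag by at most the advance. Let $m_i$ and $e_i$ be the marker and the lag at the start of the $i$th Stage 2 subcall. Then
$$m_i\ \text{ and }\ m_i-e_i\ \text{ are nonnegative and nondecreasing.}\tag{4}$$
The lag is thus at most $m$ throughout Stages 1 and 2, which gives $d_A(z,y)\le m+(\ell-m)=d_A(x,y)$. Stage 3 preserves this inequality by induction.

*Proof of (c).* This is clear if $z=y$. Otherwise the call ends in Stage 3. The set $I=\{i:y\in W_i,\ z\in\partial W_i\}$ is then nonempty, and every $i\in I$ has been used. No later subcall increased the distance to $y$, so by induction
$$\hat f_y\ge f_y(z)\quad\text{on }C_{A\cup\{i\}},\qquad i\in I.\tag{5}$$

Suppose that $\hat f_y(p)<f_y(z)$ for some $p\in C_A$. By convexity, we can take $p$ arbitrarily close to $\hat z$. Move from $p$ toward $\hat y$, and stop at the first point $p'$ where $\hat\pi_i=0$ for some $W_i\ni y$. The constraints of balls not containing $y$ hold on the whole segment. Hence $p'\in C_{A\cup\{i\}}$ and $\hat f_y(p')<f_y(z)$.

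Since $I\ne\emptyset$, we have $p'\to\hat z$ as $p\to\hat z$. For $p$ close enough to $\hat z$, this forces $i\in I$, contradicting (5).

*Proof of (d).* Fix $\mathcal B(c,\xi)$. Motion along $q$ contributes at most $\pi\xi$, and this is the whole path when $|A|=k$. Otherwise, suppose (d) holds for the subcalls with a constant $K\ge\pi$.

Stage 3 makes at most $2k$ subcalls, each contributing at most $K\xi$.

Now consider the Stage 2 subcalls that have $e_i>0$ and meet $\mathcal B(c,\xi)$. By (a), such a subcall stays in $\mathcal B(q(m_i),e_i)$, so it contributes at most $K\min(\xi,e_i)$. The boundary of its ball contains both its starting point and $q(m_i)$, so that ball has radius at least $e_i/\pi$. By Lemma 4.1, at most $4k$ of these subcalls have $e_i\ge\pi M\xi$.

Renumber the others consecutively, and put $\psi_i=2m_i-e_i$. Their points $q(m_i)$ lie in $\mathcal B(c,(1+\pi M)\xi)$. Hence the total increase of $\psi_i$ is at most
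$$2\pi(1+\pi M)\xi+\pi M\xi\le24M\xi .$$
By (4), for $i\le i'$,
$$\psi_{i'}-\psi_i\ge\max(m_{i'}-m_i,\ |e_{i'}-e_i|).$$
We claim that $\psi_{i+4k}-\psi_i\ge e_i/(7M)$ whenever both terms exist. Otherwise, $4k+1$ distinct balls have radius at least $e_i/(2\pi)>e_i/7$ and a boundary point in $\mathcal B(q(m_i),e_i/(7M))$, contrary to Lemma 4.1.

Summing the claim, the lags of all but the last $4k$ of these subcalls total at most $7M\cdot4k\cdot24M\xi$. The whole call therefore satisfies (d) with the constant
$$\pi+(10k+672kM^2)K\le2\cdot10^6k^5K .$$
After $k$ levels, the constant is at most $\pi(2\cdot10^6k^5)^k\le\Lambda_k$. ∎

**Theorem 4.3.** *For $1\le k\le n-1$, a deterministic local planner succeeds in every static environment of overlap at most $k$, with length at most $\Lambda_kD$.*

**Proof.** Take $W_j=\{d_j<\rho_{\min}\}$ and $\Omega=\mathbb R^n$. Each $\overline W_j$ lies in its sensing ball, so Lemma 4.2 applies and the walk is local. Run $\mathrm{Walk}(\emptyset,\eta)$ from $s$. It ends at $\eta$ by (b), and its length is at most $\Lambda_kD$ by (a) and (d). Traverse it at speed $\Lambda_kD/t_c$, and then wait. ∎

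## 5 Randomized Tube Design

Keep the static balls $W_j=\{d_j<\rho_{\min}\}$, with $1\le k\le n-1$. Draw a waypoint $z$ uniformly from the ball with diameter $[s,\eta]$. Let $\gamma$ traverse the segments $[s,z]$ and $[z,\eta]$ in total time $t_c$. The tube center is
$$\sigma(t)=\Pi(\gamma(t)),\tag{6}$$
where $\Pi$ is the nearest-point map onto $F$.

A projection onto a nonconvex set can jump, and it can depend on distant obstacles. The next lemma rules out both outside a small set. Let $\Sigma$ be the union of the flats $L_A$ with $1\le|A|\le k$. Each has dimension at most $n-2$.

**Lemma 5.1.** *On $\mathbb R^n\setminus\Sigma$, the following hold.*

1. *$\Pi$ is single-valued and continuous. Deleting balls that do not touch $\Pi(y)$ does not change $\Pi(y)$.*
2. *$\Pi$ is piecewise smooth on every segment. Almost everywhere, its Jacobian $J$ is positive semidefinite and satisfies*
$$\|Jv\|^2\le\frac{\operatorname{tr}J}{n-k}\,v^\top Jv\qquad\text{for all }v.\tag{7}$$

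**Proof.** Let $y\notin\Sigma$. The function $\hat f_y$ has compact sublevel sets on $C_\emptyset$, so it has a minimizer $(u,\zeta)$.

Suppose that $\zeta>\|u\|^2$. Each tight constraint then has $\pi_j(u)<0$, so at most $k$ are tight. The gradient $(-2y,1)$ must lie in the span of their gradients $(-2c_j,1)$, since otherwise there is a feasible descent direction. This gives $y\in\Sigma$, a contradiction.

All minimizers therefore lie on the paraboloid. They form a convex set, so there is exactly one, and it is the lift of the unique nearest point of $F$. Uniqueness gives continuity. Deleting slack constraints preserves a minimizer of a convex program, and the uniqueness argument also applies to the smaller family. This proves Part 1.

Let $A$ index the balls touching $\Pi(y)$. If $A=\emptyset$, then $\Pi(y)=y$. Otherwise $\Pi(y)$ is a local minimizer of $f_y$ on $S_A$, and (2) gives
$$\Pi(y)=c_A+a_A\nu,\qquad \nu=\frac{Q_A(y-c_A)}{\|Q_A(y-c_A)\|}.$$
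There are finitely many such formulas, and each holds on a semialgebraic set. So every segment splits into finitely many smooth pieces, and almost every point has a neighborhood on which one formula holds. There $J$ is the identity or
$$J=\frac{a_A}{\|Q_A(y-c_A)\|}\,(Q_A-\nu\nu^\top).$$
In both cases $J$ is a nonnegative multiple of an orthogonal projection of rank at least $n-k$, which gives (7). ∎

**Theorem 5.2.** *Let $1\le k\le n-1$, and fix a static environment of overlap at most $k$. With probability one, the path (6) can be computed from the readings and succeeds. Its expected length is at most*
$$3.2\sqrt{\frac n{n-k}}\;D .$$

**Proof.** *Step (i): success and locality.* A flat of dimension at most $n-2$, together with one point, lies in a hyperplane. So almost surely $\gamma$ misses $\Sigma$, except possibly at $s$ and $\eta$, near which $\Pi$ is the identity. Hence (6) is a continuous path in $F$ from $s$ to $\eta$.

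By Lemma 5.1, $\sigma(t)$ is also the projection for the at most $k$ balls sensed at time $t$. All other $W_j$ are at distance at least $\delta$ from $\sigma(t)$. The projection for the sensed balls therefore stays in $F$, and equals (6), until it has moved by $\delta$. The planner then updates its list of balls.

*Step (ii): the mean trace.* Fix $a\in\{s,\eta\}$ and put $v=z-a$. For $0<t\le1$, the point $a+tv$ is uniform in a ball $B$ of radius $r=tD/2$ with $a\in\partial B$.

Almost every line parallel to a coordinate axis misses $\Sigma$, and the diagonal entries of $J$ are nonnegative. Integrating along these lines and using Tonelli's theorem gives the divergence formula for $\Pi$ on $B$. With $y$ uniform on $\partial B$ and $\nu$ the outer normal, it reads
$$\mathbb E\operatorname{tr}J(a+tv)=n+\frac nr\,\mathbb E\langle\Pi(y)-y,\nu\rangle\le(1+\sqrt2)\,n.$$
Here we used $\|\Pi(y)-y\|\le\|y-a\|$ and $\mathbb E\|y-a\|^2=2r^2$.

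*Step (iii): the length.* Since $\Pi(a)=a$ and $\|\Pi(z)-z\|\le\|v\|$,
$$\mathbb E\int_0^1v^\top J(a+tv)\,v\,dt=\mathbb E\langle\Pi(z)-a,v\rangle\le2\,\mathbb E\|v\|^2\le D^2 .$$
By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\int_0^1\|J(a+tv)\,v\|\,dt\le\sqrt{\frac{(1+\sqrt2)\,n}{n-k}}\;D .$$
Adding the two segments proves the theorem, since $2\sqrt{1+\sqrt2}<3.2$. ∎

## 6 Dynamic Unsafe Sets

Two balls of radius $R$ that close in from opposite sides force the tube to move about $\sqrt{R\delta}$ in time about $\delta/v_o$. The next theorem shows that, up to a factor depending only on $k$, no admissible motion of any number of obstacles is worse.

**Theorem 6.1.** *Let $2\le k\le n-1$ and $t_c\ge\max(D,\delta)/v_o$. Consider the environments satisfying Assumptions 1–3.*

1. *A deterministic local planner succeeds in all of them with speed at most $110\,\Lambda_k\,v_o\sqrt{R/\delta}$.*
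2. *Suppose also that $3\delta\le R\le D$ and $\sqrt{R\delta}\ge10^{6(k-2)}\rho_{\max}$. Every deterministic local planner that succeeds in all of them has speed at least $\frac18\lambda^{k-2}v_o\sqrt{R/\delta}$ in one of them.*

**Proof of Part 1.** Divide the horizon into $\lceil8v_ot_c/\delta\rceil$ phases of equal duration $\tau$. Put
$$\epsilon=v_o\tau\in[\delta/9,\delta/8],\qquad L=\sqrt{50R\epsilon}\le5R/2,\qquad g_j=\rho_{\max}-d_j .$$
Obstacle $j$ is sensed when $g_j>0$, and safety means $g_j\le\delta$. At a fixed point, $g_j$ changes by at most $\epsilon$ during a phase.

Consider a phase starting at $(x,t_0)$ with $N$ phases left, including this one. Put $X=\|x-\eta\|$. We maintain two invariants, both true initially:

- **(I1)** $g_j(x,t_0)\le4\epsilon$ for all $j$;
- **(I2)** $X\le N\epsilon$ or $X^2\le(N/3+18)L^2$.

Steps (i)–(iv) treat $N\ge2$.

*Step (i): a static model.* Record obstacle $j$ at the first time $t_j$ of the phase with $g_j(\sigma(t_j),t_j)\ge\epsilon$. Put $\tilde o_j=o_j(t_j)$ and $\tilde r_j=r_j(t_j)+\rho_{\max}-3\epsilon$.

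If $\|x-\tilde o_j\|\ge\tilde r_j$, let $W_j$ be the open ball with center $\tilde o_j$ and radius $\tilde r_j$. Otherwise $g_j(x,t_0)>2\epsilon$. This forces $t_j=t_0$ and happens for at most $k$ indices. For these indices, set
$$W_j=\{u:\|u-\tilde o_j\|^2<\|x-\tilde o_j\|^2+\beta_j\|u-x\|^2\},\qquad\beta_j=\frac{\tilde r_j^2-\|x-\tilde o_j\|^2}{L^2}.\tag{8}$$
By (I1), $0<\beta_j\le2R\epsilon/L^2=1/25$. So (8) is a ball of radius $\|x-\tilde o_j\|/(1-\beta_j)\le25R/24$ with $x$ on its boundary.

Let $\Omega=\mathcal B(x,L)$. In both cases $\overline W_j\cap\Omega\subset\mathcal B(\tilde o_j,\tilde r_j)$, and on the latter ball $g_j\ge2\epsilon$ throughout the phase. Hence points of $\Omega$ lie in at most $k$ of the closed balls, and all points lie in at most $2k$.

Moreover, a ball recorded after $t_0$ does not touch the path already traced in this phase. Running the walk while recording new balls therefore gives the same path as running it in the final static family.

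*Step (ii): reaching $\partial\Omega$.* Write $\eta-x=Xe$ with $\|e\|=1$. Run $\mathrm{Walk}(\emptyset,y)$ with $y=x+ae$, where
$$a=\begin{cases}3X/4,&(N/3+16)L^2\le X^2\le(20R/3)^2,\\ 5R,&\text{otherwise.}\end{cases}$$
We claim that the walk reaches $\partial\Omega$. Suppose instead that it returns at $z\in\Omega$.

If $a=5R$, Lemma 4.2(b) gives $\|z-x\|\ge5R-25R/12>L$, a contradiction.

In the first case of the definition of $a$, Assumptions 1 and 3 give $g_j(\eta,t_j)\le N\epsilon$. Hence
$$\|\eta-\tilde o_j\|^2-\tilde r_j^2\ge-2RN\epsilon\ge-3X^2/25 .$$
For either kind of ball it follows that
$$\pi_j(\eta)\ge-\tfrac{25}{24}\left(\tfrac3{25}+\tfrac1{25}\right)X^2=-X^2/6 .$$
Thus $(\eta,\|\eta\|^2+X^2/6)\in C_\emptyset$. Lemma 4.2(c) gives $\|z-y\|^2\le X^2/16+X^2/6<X^2/4$. So $\|z-x\|>X/4\ge L$, again a contradiction.

The walk therefore reaches a point $x'\in\partial\Omega$ after length at most $\Lambda_kL$. Traverse it at speed $V=5\Lambda_kL/\tau$, and wait at $x'$ until the phase ends.

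*Step (iii): safety.* Unrecorded obstacles have $g_j<\epsilon$ along the path. Outside $W_j$ we have $g_j(\cdot,t_j)\le4\epsilon$, so $g_j\le5\epsilon<\delta$ throughout the phase. On $\partial\Omega\setminus W_j$, the choice of $\beta_j$ gives the stronger bound $g_j(\cdot,t_j)\le3\epsilon$. This restores (I1) at $x'$.

*Step (iv): progress.* From $\|x'-y\|\le a$ and $\|x'-x\|=L$ we get $\langle x'-x,e\rangle\ge L^2/(2a)$. So $X'=\|x'-\eta\|$ satisfies
$$X'^2\le X^2-(X/a-1)L^2 .$$
If $X^2\ge(N/3+16)L^2$, then $a=\min(3X/4,5R)$ and $X/a-1\ge\max(1/3,X/(20R))$. This gives both $X'^2\le X^2-L^2/3$ and $X'\le X-\epsilon$, so either alternative in (I2) is preserved. Otherwise
$$X'^2\le X^2+L^2\le((N-1)/3+18)L^2,$$
and (I2) holds again.

*Step (v): the last phase.* When $N=1$, (I2) gives $X\le5L$. Record obstacles as before, but take $W_j=\{g_j(\cdot,t_j)>4\epsilon\}$ and $\Omega=\mathbb R^n$. Both $x$ and $\eta$ lie outside these balls. So $\mathrm{Walk}(\emptyset,\eta)$ reaches $\eta$ within length $5\Lambda_kL$, keeping $g_j\le5\epsilon$. At speed $V$ it arrives by $t_c$ and can wait there safely. Finally,
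$$V=5\Lambda_kv_o\sqrt{50R/\epsilon}\le110\,\Lambda_kv_o\sqrt{R/\delta}.$$

**Proof of Part 2.** Choose a unit vector $e\perp\eta-s$. The base environment has two sensing balls of radius $R$, centered at
$$s\pm(R-\min(v_ot,2\delta))\,e .$$
At time $2\delta/v_o$, a safe point $x$ is at distance at least $R-\delta$ from both centers. Averaging the two squared distances gives
$$\|x-s\|^2\ge(R-\delta)^2-(R-2\delta)^2\ge R\delta .$$

Apply Section 3 with $l=k-2$ and $L=\sqrt{R\delta}$. The added sensing balls have radius at most $L\le R$, so Assumption 3 holds. We have $T\le2\delta/v_o$, and by Theorem 3.2 the path has length at least $\lambda^{k-2}\sqrt{R\delta}/4$ by time $T$. Dividing gives the bound. ∎

## 7 Case Studies

### 7.1 A Cage with Overlap $n$

Place sensing balls of radius $b\ge\max(2n^2\delta,\rho_{\max})$ at the vertices of a regular simplex with center $s$ and circumradius $b$. Let $D\ge2b$.

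The mean squared distance from any point to the vertices is at least $b^2$, so the overlap is at most $n$. Every point of a facet is within $b\sqrt{1-n^{-2}}<b-\delta$ of a vertex. Hence no safe path leaves the simplex, and the restriction $k\le n-1$ in the upper bounds cannot be relaxed.

### 7.2 Rigid Obstacles

Let $n\ge3$, and suppose the obstacles have disjoint interiors and radii at least $r$. Their overlap is then at most $n-1$ whenever
$$\rho_{\max}\le\big(\sqrt{2-2/n}-1\big)\,r .$$
To see this, suppose that $n$ obstacles are sensed at $x$. They contain non-overlapping balls of radius $r$ whose centers satisfy $\|p_i-x\|<r+\rho_{\max}$. Then
$$2n(n-1)r^2\le\sum_{i<j}\|p_i-p_j\|^2\le n\sum_i\|p_i-x\|^2<n^2(r+\rho_{\max})^2,$$
a contradiction. In three dimensions, the upper bounds therefore apply to every such crowd of balls, however dense, when $\rho_{\max}\le0.154\,r$.

## 8 Comparison and Discussion

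Table 1 collects the bounds for $k\le n-1$, each under the hypotheses of its theorem. None depends on the number of obstacles.

**Table 1: Worst-case cost of local planning**

| Obstacles and planner | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| Static, deterministic | length$/D$ | $\lambda^k/4$ | $(25k)^{5k}$ |
| Static, randomized | expected length$/D$ | $1$ | $3.2\sqrt{n/(n-k)}$ |
| Moving, deterministic | speed$/(v_o\sqrt{R/\delta})$ | $\lambda^{k-2}/8$ | $110\,(25k)^{5k}$ |

Theorem 5.2 also bounds the shortest path available to a planner with a map. Since $n/(n-k)\le k+1$, for $D\ge10^{6k}\rho_{\max}$ every deterministic local planner that always succeeds has competitive ratio at least $\lambda^k/(13\sqrt{k+1})$. For $k=n-1$, this is exponential in the dimension. No choice of gains or deterministic tangential rule in [1] avoids it. Among static obstacles, randomization removes the exponential loss without a global planner.

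The deterministic constants are not optimized. They describe growth rates and are not useful numerical estimates for $k=2$. A factor $\log k$ separates the upper and lower exponents. The randomized bound is optimal up to a constant for $k\le n/2$, but we do not claim this for $k$ close to $n$.

## 9 Conclusion

Among ball obstacles of overlap $k\le n-1$ with clear endpoints, a real-time STT can be made complete at a cost independent of the number of obstacles. For deterministic planners, the worst-case cost grows at least exponentially with $k$. Among static obstacles, one random waypoint reduces the expected detour factor to $O(\sqrt k)$. It remains open whether the deterministic factor is $e^{\Theta(k)}$, and whether randomization gives a similar gain among moving obstacles.
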